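# Symmetry Breaking in Dense Networks: Message Complexity Thresholds for Ruling Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the message complexity of ruling sets in the $KT_0$ CONGEST model. A *$\beta$-ruling set* is an independent set that has a member within $\beta$ hops of each node. Pai, Pandurangan, Pemmaraju, Riaz, and Robinson (DISC 2017) computed 2-ruling sets with $O(n\log^2 n)$ messages and proved an $\Omega(n)$ lower bound for every constant $\beta$. Their lower bound is for the cycle, while their algorithm saves messages only on denser graphs. We ask how far their bound can be improved on graphs of minimum degree at least $\delta$.

We answer this up to polylogarithmic factors for all $\delta$ and all constant $\beta\ge2$. We assume that the error probability is a small constant, that nodes know $n$ and $\delta$, and that each node outputs only its own membership.

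- *2-ruling sets:* For even $n$, $\Omega(n)$ messages are necessary on $(n/2-1)$-regular graphs, whereas $\tilde\Theta(\sqrt n)$ is the answer once $\delta\ge n/2$.
- *3-ruling sets:* The message complexity is $\tilde\Theta(\min\{n,\,n^2/\delta^{3/2}\})$.
- *$\beta$-ruling sets, $\beta\ge4$:* The message complexity is $\tilde\Theta(\min\{n,\,n^{3/2}/\delta\})$.

We also show that error $1/n$ requires $\Omega(n)$ messages for every constant $\beta$, as long as $\delta$ is at most a small constant fraction of $n$.

## 1 Introduction

Ruling sets relax the maximal independent set (MIS) problem, which is the case $\beta=1$. Pai et al. [12] found that this relaxation changes the message complexity drastically. An MIS needs $\Omega(n^2)$ messages, even on $n/4$-regular graphs. A 2-ruling set of any graph can be found with $O(n\log^2n)$ messages with high probability (whp), that is, with probability at least $1-1/n$. They also proved that every constant radius needs $\Omega(n)$ messages on a cycle. By this measure all constant radii $\beta\ge2$ look alike.

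The cycle, however, has only $n$ edges, and message-efficient algorithms matter most when there are many. For dense graphs it is not clear that $n$ is a barrier. On the complete graph a ruling set is a single leader, and a leader can be elected with $\tilde O(\sqrt n)$ messages [10]. This leads to the question of this paper: *how dense must a network be before ruling sets can be computed with $o(n)$ messages, and how many messages are needed then?*

Let $M_\beta(n,\delta)$ be the message complexity of computing a $\beta$-ruling set with error $\varepsilon$ on connected $n$-node graphs of minimum degree at least $\delta$. Tildes hide polylogarithmic factors in $n$.

**Theorem 1.** *Fix $0<\varepsilon<1/100$. For even $n$ and all $1\le\delta\le n-1$,*

$$M_2(n,\delta)=\begin{cases}\tilde\Theta(n)&\text{if }\delta<n/2,\\ \tilde\Theta(\sqrt n)&\text{if }\delta\ge n/2,\end{cases}\qquad M_3(n,\delta)=\tilde\Theta\Big(\min\Big\{n,\frac{n^2}{\delta^{3/2}}\Big\}\Big),$$

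*and $M_\beta(n,\delta)=\tilde\Theta(\min\{n,\,n^{3/2}/\delta\})$ for every constant $\beta\ge4$.*

The parity of $n$ is used only for $\beta=2$. The complexity drops below $n$ at three different degrees: $n/2$, about $n^{2/3}$, and about $n^{1/2}$. For example, at $\delta=n^{3/4}$ the radii $1,2,3,4$ cost $n^2$, $n$, $n^{7/8}$, and $n^{3/4}$ messages, up to polylogarithmic factors. No larger constant radius does better than radius 4. The theorem combines two sets of results.

**1.** *Upper bounds* (cf. Section 2). One short algorithm gives both sublinear bounds. If all degrees are $\Theta(\delta)$, it finds even a 3-ruling set with $\tilde O(n^{3/2}/\delta)$ messages. The extra cost of radius 3 is therefore due to unequal degrees.

**2.** *Lower bounds* (cf. Section 3). Our main contribution is three lower bounds, one for each threshold. They hold for unlimited message size and time, and with shared randomness. The bound for general constant $\beta$ also tracks the error: for $\delta\le c_\beta n$ and $\varepsilon\le1/10$ it is $\Omega(\min\{n,\,n^{3/2}/(\delta\sqrt\varepsilon)\})$. In particular, if success is required whp, the algorithm of [12] is near-optimal for every constant radius $\beta \ge 2$ even at minimum degree $c_\beta n$.

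### 1.1 Distributed Computing Model

We use the synchronous CONGEST model with $KT_0$ knowledge, as in [12]. The network is a connected simple graph. All nodes start together and have private coins and unique $O(\log n)$-bit IDs. A node knows $n$, $\delta$, its ID, and its ports, but not where the ports lead.

Each node decides only whether it is a *ruler*, that is, a member of the output set. It may do so without ever communicating, as in the lower bound of [12]. An algorithm *has error $\varepsilon$ and uses $M$ messages* if, on every admissible network, it is correct with probability at least $1-\varepsilon$ and sends at most $M$ messages whp. Throughout, $n$ is sufficiently large.

### 1.2 Related Work

The closest work is [12], whose checking sampling step we use in our algorithm. Konrad et al. [9] applied the algorithm of [12] in the $k$-machine model. Later work on the message complexity of local problems treats symmetry breaking with known neighbor IDs [13] and graph optimization [6]. Much work on ruling sets concerns rounds; see [2] for lower bounds and [3] for recent algorithms. For constant $\beta\ge2$ we know of no earlier message bounds in terms of the minimum degree.

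Sublinear message bounds are familiar from leader election. Kutten et al. [10] let a few candidates meet at random referees, and our flags adapt this birthday idea. We also use their lower bound [10, Theorem 3]: an algorithm that elects a leader on the complete graph with probability at least $1/e+\Omega(1)$, and sends at most $M$ messages whp, has $M=\Omega(\sqrt n)$, even with unique IDs. Leader election is also sublinear on well-connected graphs [7], but not on all graphs of diameter two [4].

Our lower bounds use the random lifts of Amit and Linial [1] and a switching argument in the style of McKay and Wormald [11]. The idea that exploring a graph reveals nothing until a cycle is closed comes from property testing [8]. Two of our bounds need more than this, because the algorithm can afford to close many cycles.

### 1.3 Technical Overview

#### 1.3.1 Upper Bounds

About $n/\delta$ random candidates dominate the graph. A candidate tests whether a noticeable fraction of its neighbors are adjacent to rulers. If so, it is two hops from a ruler. If not, a *random* neighbor of it can become a ruler with little risk. To make the test possible, each ruler flags a sparse sample of its neighbors.

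#### 1.3.2 Lower Bounds

Each construction forces the algorithm to pick two rulers that it cannot know to be non-adjacent. For radius 2 we use a random 2-lift of a clique. One ruler is never enough there, and finding a non-adjacent pair is hard.

For any constant radius we use blown-up cycles, some with a small fraction $\theta$ of their edges rerouted. An algorithm crosses many rerouted edges, but it needs about $1/\theta$ collisions to notice them (Lemma 8).

For radius 3 we hide nodes that can be covered in only two ways: by two low-degree rulers, or by one high-degree ruler in a particular place. Each option is made unsafe by its own hidden structure.

## 2 A Sublinear-Message Algorithm for 3- and 4-Ruling Sets

### 2.1 The Algorithm

Let $\beta\in\{3,4\}$ and $0<\varepsilon<1$. Let $\Delta$ be a known upper bound on the degrees; $\Delta=n$ is always allowed. Put

$$\kappa=\frac{12n\ln n}{\delta},\qquad \Phi=\begin{cases}\kappa\Delta&\beta=3,\\ 2n\ln n&\beta=4,\end{cases}\qquad Q=\kappa\sqrt{\frac{\Phi\ln n}{\varepsilon}},\qquad \rho=\frac{16Q}{\Phi}.$$

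We assume $Q\le n/16$. Since $\Phi\ge n$, this gives $\rho\le1$, $\kappa\le\sqrt n$, and $\varepsilon\ge4/n$.

To run a *check*, a node samples $\lceil Q/\kappa\rceil$ neighbors with replacement and asks whether they are flagged. The check *passes* if none is.

> **Algorithm `dense-rulingset`.** Each node becomes a candidate with probability $6\ln n/\delta$. Each candidate $s$ picks one of $\lceil2\kappa^2/\varepsilon\rceil$ time slots uniformly at random. In that slot:
>
> 1. Node $s$ runs a check, and stops unless it passes.
> 2. Node $s$ picks a uniformly random neighbor $u$.
> 3. If $\beta=4$, node $u$ runs a check, and stops unless it passes.
> 4. If $u$ is not yet a ruler, it becomes one and flags each neighbor independently with probability $\rho$.

A slot takes $O(1)$ rounds. We write $I$ for the current set of rulers and $N(I)$ for the set of their neighbors.

### 2.2 Analysis of Algorithm `dense-rulingset`

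With probability $1-O(n^{-2})$, there are at most $\kappa$ candidates, every node has a candidate neighbor, and no slot has more than $\ln n$ candidates. The last claim holds because $b\ge2$ candidates share some slot with probability at most $1/b!$. We assume these events. Let $\eta=\varepsilon/(4\kappa)$, so that $\rho\eta=4\kappa\ln n/Q$.

**Lemma 2.** *With probability $1-O(n^{-3/2})$, no node $v$ passes a check while at least $\eta\,d(v)$ of its neighbors are in $N(I)$.*

*Proof.* Consider the first $\lceil\eta\, d(v)\rceil$ neighbors of $v$ to enter $N(I)$. For each, take the flag coin tossed by its first adjacent ruler. Each coin is selected before it is tossed, so these coins are independent. Their expected sum is at least $\rho\eta\delta\ge\ln^2n$. By a Chernoff bound (Appendix A), except with probability $n^{-3}$ they flag at least a $\rho\eta/2$ fraction of the neighbors of $v$.

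A later check by $v$ then passes with probability at most $\exp(-\rho\eta Q/(2\kappa))=n^{-2}$. There are at most $2\kappa\le2\sqrt n$ checks. ∎

**Lemma 3.** *The output is a $\beta$-ruling set with probability at least $1-\varepsilon$.*

*Proof.* A node whose check does not pass is within two hops of a ruler. Hence every candidate ends within $\beta-1$ hops of a ruler, and every node within $\beta$ hops.

Two candidates share a slot with probability at most $\varepsilon/4$. Otherwise, independence can fail only if Step 2 picks a node of $N(I)$. Outside the failure event of Lemma 2, this has total probability at most $\kappa\eta=\varepsilon/4$. The remaining failure events have probability at most $1/n\le\varepsilon/4$. ∎

**Theorem 4.** *If $Q\le n/16$, Algorithm `dense-rulingset` has error $\varepsilon$, runs in $O(\kappa^2/\varepsilon)$ rounds, and uses $O(Q)$ messages. Here $Q=O((n/\delta)^{3/2}\sqrt{\Delta/\varepsilon}\,\log^2n)$ for $\beta=3$, and $Q=O(n^{3/2}\log^2n/(\delta\sqrt\varepsilon))$ for $\beta=4$.*

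*Proof.* It remains to count messages. Steps 1–3 use $O(Q)$ in total. We claim that the degrees of the rulers sum to at most $\Phi$. This is immediate for $\beta=3$. For $\beta=4$, Lemma 2 shows that in each slot the new ruler of largest degree adds at least half of its neighbors to $N(I)$. These largest degrees therefore sum to at most $2n$, and a slot creates at most $\ln n$ rulers. By a Chernoff bound, at most $2\rho\Phi=32Q$ flags are sent whp. ∎

## 3 Message Complexity Lower Bounds

### 3.1 From Messages to Random Neighbors

A *sampler* is a sequential randomized procedure that knows the IDs and degrees of a graph. In a *draw*, it names a node and receives the ID of a uniformly random neighbor. Its *transcript* consists of its coins and its draws with their answers. A node that appears in a draw is *touched*, and an edge that appears is *drawn*.

Some of our networks have *padding* nodes and edges, which make them connected and of size exactly $n$. Padding is specified by IDs, has fixed ports, is known to the sampler, and is ignored by draws.

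**Lemma 5.** *For every distributed algorithm and every $M$, some sampler reproduces the execution under a random port numbering, stopping without output if more than $M$ messages are needed. It has the following properties.*

**(a)** *Its expected number of draws is at most $4M(1+\ln n)$.*

**(b)** *Let $U$ be a component of the graph without padding, with all degrees at least $2q$. Let $M_U$ count the simulated messages sent from $U$. Then more than $q$ draws are made in $U$ with probability at most $2\,\mathrm E[M_U]/(q+1)$.*

*Proof.* When $u$ sends over an unused port, draw at $u$ until an unused edge appears. Assign this edge to that port and to a uniformly random unused port of its other end. This generates a uniform port numbering lazily.

If $u$ has degree $d$ and $i$ used edges, this takes $d/(d-i)$ draws in expectation. For $a\le d$ we have $\sum_{i<a}d/(d-i)\le2a(1+\ln n)$. At most $2M$ ports are ever used, which gives (a). Each of the first $q+1$ draws in $U$ yields a new edge, and hence a message, with probability at least $1/2$. This gives (b). ∎

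### 3.2 The Lower Bound for 2-Ruling Sets

**Theorem 6.** *Let $n$ be even and let $\varepsilon<1/2$ be constant. Any 2-ruling set algorithm with error $\varepsilon$ on connected $(n/2-1)$-regular graphs uses $\Omega(n)$ messages.*

Let $\Lambda$ be a finite abelian group with a subgroup $\Lambda'$. A *random $(\Lambda,\Lambda')$-lift of $K_t$* has node set $[t]\times\Lambda$. Node $(i,x)$ has *fiber* $i$ and *label* $x$. For $i<j$, choose $g_{ij}\in\Lambda'$ uniformly and independently, and join $(i,x)$ to $(j,x+g_{ij})$ for all $x$. IDs are assigned by a uniformly random bijection. Every node has exactly one neighbor in each other fiber.

A pair of nodes $x,y$ is *open* if they lie in different fibers and no drawn edge, except possibly $xy$, joins these two fibers.

**Lemma 7.** *Suppose a sampler knows all labels, makes at most $r$ draws in a random lift, and may then output two distinct nodes. With probability at least $1-10(r+1)/t$, no two distinct drawn edges join the same two fibers, and the output pair, if any, is open.*

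*Proof.* Assume $r+1<t/10$. Fix the labels and the transcript at some time, and let $F$ be the set of drawn edges. Call an assignment of IDs to fibers *clean* if the edges of $F$ join distinct pairs of distinct fibers. Under every clean assignment, the edges of $F$ are present with probability $|\Lambda'|^{-|F|}$. So, conditioned on being clean, the true assignment is uniform among the clean ones.

Fix distinct nodes $u,w$ and a clean assignment in which they share a fiber. At least $t-2r-1$ fibers contain neither $u$ nor a touched node. Choose one, and exchange $w$ with the node there that has the label of $w$. The result is clean. It determines both the original assignment and the choice, since the exchanged node now lies in the fiber of $u$. Thus $u$ and $w$ share a fiber with conditional probability at most $1/(t-2r-1)\le2/t$.

A draw at $u$ destroys cleanness only if it reaches a fiber joined by $F$ to another node $w$ of the fiber of $u$. This has probability at most

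$$\sum_w\frac2t\cdot\frac{\deg_F(w)}{t-1}\le\frac{4r}{t(t-1)}\le\frac1t.$$

The output pair is open if neither of its nodes shares a fiber with another touched or output node. This fails with probability at most $2(2r+1)\cdot2/t$. The total is at most $(9r+4)/t$. ∎

*Proof of Theorem 6.* Take a random $(\mathbb Z_2,\mathbb Z_2)$-lift of $K_t$ with $t=n/2$. It is $(n/2-1)$-regular, and it is disconnected with probability $2^{t-1-\binom t2}=o(1)$. The two nodes of a fiber are non-adjacent and have no common neighbor. Hence every 2-ruling set has at least two members.

Run the sampler of Lemma 5 for at most $r\le(t-1)/2$ draws and output the two rulers of smallest ID. Given the transcript and the positions of all IDs, an open pair is adjacent with probability at least $1/2$. By Lemmas 5(b) and 7,

$$1-\varepsilon-o(1)\le\frac12+\frac{2M}{r+1}+\frac{10(r+1)}t.$$

Taking $r=\lfloor(1/2-\varepsilon)t/20\rfloor$ gives $M=\Omega(n)$. ∎

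### 3.3 Noisy Blow-ups

The other two lower bounds share a construction. Fix $L\ge3$, a nonempty set $S=-S\subseteq\mathbb Z_L\setminus\{0\}$, and $\theta\in[0,1]$. Take $m$ ordered *core* vertices, divided into $k$ *columns*. A column may have an *attachment*. This is a graph on the column's core vertices and some private vertices, with no edge between core vertices. A set $\nu$ of columns is *noisy*, and the others are *quiet*.

The *noisy blow-up* has a node $(v,s)$ for each vertex $v$ and each $s\in\mathbb Z_L$. We again call $v$ the fiber and $s$ the label. There are two kinds of edges.

- An attachment edge $vw$ joins $(v,s)$ to $(w,s)$ for every $s$.
- For core vertices $v\le w$, we join $(v,s)$ to $(w,s')$ if $s'-s\in S+g_{vw}$. If $v<w$ both lie in noisy columns, then independently with probability $\theta$ the shift $g_{vw}$ is uniform in $\mathbb Z_L$. In all other cases $g_{vw}=0$.

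A core node has exactly $|S|$ neighbors in every core fiber, including its own. So degrees do not depend on the shifts, and a draw along a core edge reaches a uniformly random core fiber. One fixed set of IDs is assigned uniformly at random to the core nodes, and another to the remaining nodes. In our applications, the degree is constant within each of these two groups.

We arrange the draws in a forest of *visits*. Each draw creates a visit of its answer, whose parent is the first visit of the named node. If the named node was untouched, we first create a parentless visit for it. A forest edge is a *core step* or an *attachment step*, according to the drawn edge. The *zones* are the components left after deleting the core steps. All visits of a zone have the same label and column.

A zone is *exposed* if

- (E1) one of its visits shares a fiber with another visit, or
- (E2) a core step from it reached a previously visited fiber.

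We may declare further zones exposed by any rule that depends only on the transcript and the fibers. Let $R$ be the final number of exposed zones.

Let $\mu$ be the uniform distribution on $S$, and let $\lambda$ be the largest modulus of its nontrivial Fourier coefficients. Put $w_\ell=(L-1)\lambda^\ell$ and $C=\sup_{\ell\ge1}\ell w_\ell$. Fourier inversion bounds the $\ell$-fold convolution by $\mu^{*\ell}\le(1+w_\ell)/L$. It also gives $w_1\ge1$, because $\mu(0)=0$.

**Lemma 8.** *Fix the attachments and a sampler with a bounded number of draws. For each column $j$, let $A_j$ be an event determined by the transcript and the fibers of all IDs. Then*

$$\sum_{j\notin\nu}\big(\Pr\nolimits_\nu[A_j]-\Pr\nolimits_{\nu\cup\{j\}}[A_j]\big)\le4C\theta\,\mathrm E_\nu[R].$$

*Proof.* A *record* consists of the transcript, the fibers of all IDs, and the labels of the exposed zones. A node of an unexposed zone is the only touched node of its fiber, so its label is a priori uniform and unconstrained. The probability of a record is therefore a constant independent of $\nu$ times

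$$\sum_{\text{labels of unexposed zones}}\ \prod_{v\le w}\Pr\nolimits_\nu[\text{all core steps between fibers $v$ and $w$ are edges}].\tag{1}$$

By (E1), a core step within one fiber has both ends exposed. The same holds for two core steps between the same two fibers. Indeed, if their ends in a fiber are different visits, (E1) applies. If they share a visit, that visit is the parent in the later step, and (E2) applies.

Hence every core step with an unexposed end has its own factor in (1). As a function of the label difference, this factor is $|S|((1-\theta)\mu+\theta/L)$ if both columns are noisy, and $|S|\mu$ otherwise.

The zones and core steps form a forest. Repeatedly delete unexposed zones of degree at most one and sum over their labels. This contributes factors independent of $\nu$. All remaining leaves are exposed. So the remaining forest splits into at most $2R$ paths whose inner zones are unexposed and have degree two.

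Consider such a path of $\ell$ steps, other than a single step between exposed zones. Suppose $a$ of its steps have both ends in noisy columns. Summing over the inner labels gives $|S|^\ell$ times

$$f_a=(1-\theta)^a\mu^{*\ell}+\frac{1-(1-\theta)^a}L,$$

evaluated at the difference of the end labels. Since $f_a\le(1+w_\ell)/L$, we have $1/L\ge(1-w_\ell)f_a$. Thus, pointwise,

$$f_{a+1}=(1-\theta)f_a+\theta/L\ge(1-\theta w_\ell)f_a.$$

Now consider the steps between exposed zones. Making a pair of fibers subject to noise multiplies its factor in (1) by at least $1-\theta\ge1-\theta w_1$.

Give weight $w_\ell$ to each step on a path of length $\ell$. Let $W_j$ be the total weight of the steps with an end in column $j$. Only these steps are affected when $j$ becomes noisy, so the probability of the record is multiplied by at least $1-\theta W_j$. Summing over the records in $A_j$ gives

$$\Pr\nolimits_\nu[A_j]-\Pr\nolimits_{\nu\cup\{j\}}[A_j]\le\theta\,\mathrm E_\nu[W_j].$$

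Each path has weight at most $C$ and each step meets at most two columns. Hence $\sum_jW_j\le4CR$. ∎

### 3.4 The Lower Bound for Every Constant Radius

**Theorem 9.** *For every constant $\beta\ge1$ there is a constant $c_\beta>0$ with the following property. Let $1\le\delta\le c_\beta n$ and $0<\varepsilon\le1/10$. Any $\beta$-ruling set algorithm with error $\varepsilon$ on connected graphs with degrees in $[\delta,\delta/c_\beta]$ uses*

$$\Omega\Big(\min\Big\{n,\frac{n^{3/2}}{\delta\sqrt\varepsilon}\Big\}\Big)$$

*messages.*

*Proof.* Let $L=4\beta+3$, $S=\{-1,1\}$, $m=100\delta$, $K=\lfloor n/(Lm)\rfloor-1$, and $\theta=4\varepsilon L/K$. For small $c_\beta$ we have $K\ge L$, so $\theta<1$. Since $L$ is odd, $\lambda=\cos(\pi/L)<1$, and $C$ depends only on $\beta$.

A *gadget* is a noisy blow-up with a single column and no attachment. Take $K$ independent gadgets on fixed blocks of IDs, each noisy with probability $1/2$. As padding, put a clique on the remaining nodes and add a path through the smallest ID of each gadget and of the clique. Each fiber induces an $L$-cycle and any two fibers of a gadget are joined, so the network is connected. Its degrees lie in $[\delta,200L\delta]$.

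A quiet gadget is a blown-up $L$-cycle. One ruler inside it covers nodes of at most $2\beta+1$ labels. All outside rulers together also cover at most $2\beta+1$ labels, since they enter through one node. So a $\beta$-ruling set has at least two members in every quiet gadget.

Let $q=\lfloor\gamma\min\{m,\sqrt{m/\theta}\}\rfloor$ for a small constant $\gamma=\gamma(\beta)$. Suppose that $M\le K(q+1)/100$, and apply Lemma 5. Let $O_j$ be the following event: the simulation finishes with at most $q$ draws in gadget $j$, and the two rulers of smallest ID in that gadget exist and form an open pair.

*Quiet gadgets.* Here adjacency depends only on labels. Given the transcript, two fixed nodes therefore share a fiber with probability at most $1/m$. Let $M_j$ count the simulated messages from gadget $j$. Lemma 5(b) gives

$$\Pr[O_j\mid j\text{ quiet}]\ge1-\varepsilon-\frac1n-\frac{4\,\mathrm E[M_j]}{q+1}-\frac{4q+2}m.$$

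For small $\gamma$, the average of the right-hand side over $j$ is at least $3/4$.

*Noisy gadgets.* View the simulation as a sampler on gadget $j$ that generates the other gadgets itself and makes at most $q$ draws. There are at most $2q$ visits. Each lands in a previously visited fiber with probability at most $4q/m$, and then exposes at most three zones. So $\mathrm E[R]\le24q^2/m$. By Lemma 8, making the gadget noisy lowers the probability of $O_j$ by at most $96C\gamma^2\le1/4$. Let $J$ count the noisy gadgets with $O_j$. We conclude that $\mathrm E[J]\ge K/4$.

*The error.* Condition on which gadgets are noisy, on the positions of all IDs, and on the transcript. Shifts between fibers not joined by a drawn edge keep their independent prior distributions. So the $J$ open pairs are adjacent independently, each with probability at least $2\theta/L=8\varepsilon/K$. By concavity, the error is at least

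$$\mathrm E\big[1-e^{-8\varepsilon J/K}\big]\ge\frac{\mathrm E[J]}K(1-e^{-8\varepsilon})\ge\frac{1-e^{-8\varepsilon}}4>\varepsilon.$$

This contradiction shows that $M>K(q+1)/100$, which is the claimed bound. ∎

### 3.5 The Lower Bound for 3-Ruling Sets

**Theorem 10.** *Let $\varepsilon<1/100$ be constant and let $\delta\le n/\log^2n$. Any 3-ruling set algorithm with error $\varepsilon$ on connected graphs of minimum degree at least $\delta$ uses $\Omega(\min\{n,\,n^2/\delta^{3/2}\}/\log^3n)$ messages.*

Increasing $\delta$ only shrinks the class of graphs, so we may assume $\delta\ge n^{2/3}$. Let $\alpha=1/100$ and let $\gamma$ be a sufficiently small constant. Constants hidden by $O(\cdot)$ below do not depend on $\gamma$. Put

$$L=\lceil\log_2n\rceil,\quad k=\Big\lfloor\frac n{20L\delta}\Big\rfloor,\quad h=\lceil\alpha^2k\rceil,\quad t=\Big\lceil\frac\delta h\Big\rceil,\quad D=ht,$$

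$$\theta=\frac1{\alpha^3k^2},\qquad q=\lfloor\gamma k^2\sqrt D\rfloor.$$

Then $k\to\infty$, $k=o(\sqrt D)$, and $\delta\le D\le2\delta$.

**The network.** We use a noisy blow-up with $k$ columns and $S=\mathbb Z_L\setminus\{0\}$. Here $\lambda=1/(L-1)$ and $C=1$. Two core nodes are adjacent unless their label difference equals the shift of their fibers. Each column is noisy with probability $1/2$. It is also *split* or *mixed*, with probability $1/2$ each. All choices are independent. A column and its attachment consist of three parts.

- The core vertices form two sets $Y_0,Y_1$, each of size $(h-1)t$.
- A set $X$ carries a random $(\Lambda,\Lambda')$-lift of $K_t$ with $\Lambda=\mathbb Z_2\times\mathbb Z_2\times\mathbb Z_h$. In a mixed column $\Lambda'=\Lambda$. In a split column $\Lambda'=\mathbb Z_2\times\{0\}\times\mathbb Z_h$. Let $X_{ab}$ be the $D$ vertices whose $\Lambda$-coordinates begin with $(a,b)$. We join $Y_a$ completely to $X_{a0}\cup X_{a1}$.
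- There are four *special* vertices $z_{ab}$. We join $z_{ab}$ completely to $X_{ab}$.

Every non-core node has degree $D$, and $kD\le m\le2kD$. The blow-up has at most $6LkD\le0.6n$ nodes. The remaining nodes form a padding clique, joined by one edge to the smallest core ID. The network is connected and has minimum degree at least $\delta$.

*Copy $(j,s)$* is the set of nodes with label $s$ in column $j$ and its attachment. Let $A_j$ be the event that column $j$ has a core ruler. Let $B_j$ be the event that some copy $(j,s)$ has two non-core rulers.

**Lemma 11.** *Consider a 3-ruling set whose core members all have label $s$. Let column $j$ be quiet and split, and suppose it does not meet the padding edge. Then $A_j$ or $B_j$ holds.*

*Proof.* Suppose neither holds, and work in copy $(j,s)$. The other nodes within two hops of $z_{ab}$ lie in $X_{0b}\cup X_{1b}\cup Y_a$. So every node within three hops of $z_{ab}$ is a core node of column $j$, a core node with label other than $s$, or a member of

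$$X_{0b}\cup X_{1b}\cup X_{a0}\cup X_{a1}\cup\{z_{0b},z_{1b}\}.$$

The first two kinds include no ruler. The copy has at most one non-core ruler, say in $X_{a'b'}\cup\{z_{a'b'}\}$. Then $z_{1-a',\,1-b'}$ has no ruler within three hops. ∎

For a contradiction, suppose $M\le\alpha q/(4(1+\ln n))$. Run the sampler of Lemma 5, stopping without output if it needs more than $q$ draws. By Markov's inequality, it outputs a 3-ruling set with probability at least $1-2\alpha$. We call this *success*. We will show that both alternatives of Lemma 11 are unlikely.

**High-degree rulers.** To apply Lemma 8 we must count exposed zones. A sampler can cause many collisions by concentrating on a few columns. The next lemma shows that this exposes few zones, because the sampler cannot tell in which column an unexposed zone lies.

Let $\sigma=\lfloor m/(32q)\rfloor$. We also declare a zone exposed if it has more than $\sigma$ visits or visits a special node. Our parameters give $q=o(m)$, $\sigma\to\infty$, and $\sigma^2=O(D/(\gamma k)^2)=o(t)$.

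**Lemma 12.** *For fixed attachments and $k/4\le|\nu|\le3k/4$, we have $\mathrm E_\nu[R]=O(\gamma^2k^3)$.*

*Proof.* Fix a time and the transcript so far, which determines the zones. Let $\zeta$ be a zone. Condition on $\zeta$ being unexposed, on the labels of all visits, on the fibers of all visits outside $\zeta$, and on whether the column of $\zeta$ is noisy. We claim:

> $(*)$ Each visit of $\zeta$ lies in any given fiber with conditional probability at most $8/m$.

Consider the homomorphisms from the tree $\zeta$ into the attachments of the columns of the given kind (noisy or quiet) that send core visits to $Y$-vertices and other visits to $X$-vertices. Call one *valid* if it is injective and avoids the fibers visited outside $\zeta$. The true map is valid.

Under any valid map, each core step at $\zeta$ uses a pair of fibers that no other step uses. Whether this pair is subject to noise does not depend on the map. So all valid maps give the same probability to what we conditioned on, and the true map is uniform among them.

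Now take a uniform homomorphism, valid or not. The number of $X$- or $Y$-neighbors of a vertex in its attachment depends only on whether it is an $X$- or a $Y$-vertex. We may therefore root $\zeta$ at any visit, place the root uniformly in its class, and extend uniformly along the tree. Each class has at least $m/4$ vertices, and each extension has at least $t-1$ choices. The map is thus invalid with probability at most

$$\sigma\cdot2q\cdot\frac4m+\frac{\sigma^2}{t-1}\le\frac12.$$

Conditioning on validity at most doubles the bound $4/m$, which proves $(*)$.

At most $2q/\sigma=O(q^2/m)$ zones are exposed by their size. Apart from this, a new visit exposes at most three zones, and only in the following cases.

1. It is parentless or ends a core step, and it lands in a visited or special fiber. This has probability $O(q/m+1/D)$.
2. It ends an attachment step and lands in a fiber of another unexposed zone $\zeta$. The distribution of its fiber depends only on the fiber of its parent. By $(*)$, the probability is at most $\sum_\zeta8|\zeta|/m\le16q/m$.
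3. It extends an unexposed zone and lands in a special fiber or in a fiber of that zone. This has probability at most $(\sigma+1)/D$.
4. It extends an unexposed zone and lands in a fiber visited outside that zone. There are at most $2q$ such fibers, each with at most $2D$ attachment neighbors. Applying $(*)$ to the parent bounds the probability by $2q\cdot2D\cdot(8/m)/D=32q/m$.

Summing over the at most $2q$ visits gives $\mathrm E_\nu[R]=O(q^2/m+q\sigma/D)=O(\gamma^2k^3+k)=O(\gamma^2k^3)$. ∎

**Lemma 13.** **(a)** *The probability of success with two core rulers of different labels is $o(1)$.*

**(b)** *For a uniformly random column $j$, $\Pr[j\text{ quiet and }A_j]\le5\alpha+o(1)$.*

*Proof.* A draw joins a given pair of distinct core fibers with probability at most $1/m$. Since $q\le m$, some pair is joined by more than $L/2$ draws with probability at most $m^2/\lceil L/2\rceil!=o(1)$. Assume this does not happen.

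Condition on $\nu$, the attachments, the positions of all IDs, and the transcript. The shifts remain independent. Each has its prior distribution, conditioned to avoid at most $L/2$ values. So a shift takes a given nonzero value with probability at most $1/(L/2-1)$. Between distinct fibers of noisy columns, it is nonzero with probability at least $\theta(L/2-1)/L\ge\theta/3$.

If there are core rulers of different labels, select one such pair. It is non-adjacent with probability at most $1/(L/2-1)=o(1)$. This proves (a).

Suppose instead that all core rulers have one label and that at least $\alpha k$ noisy columns contain one. Select one ruler from each such column. Each pair of them is adjacent independently with probability at least $\theta/3$. So they form an independent set with probability at most $\exp(-\theta\alpha^2k^2/7)\le\alpha$.

Therefore $A_j$ holds for at least $\alpha k$ noisy columns with probability at most $3\alpha+o(1)$. It follows that $\Pr[j\text{ noisy and }A_j]\le4\alpha+o(1)$. The condition on $|\nu|$ in Lemma 12 holds with probability $1-o(1)$. Averaging Lemma 8 over $\nu$ and the attachments gives

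$$\Pr[j\text{ quiet and }A_j]-\Pr[j\text{ noisy and }A_j]\le\frac{4\theta}k\cdot O(\gamma^2k^3)+o(1)\le\alpha$$

for small $\gamma$. This proves (b). ∎

**Low-degree rulers.** Only about one draw in $h$ at an $X$-node follows an edge inside $X$. The sampler sees too few of these edges to tell split columns from mixed ones.

**Lemma 14.** *For a uniformly random column $j$, $\Pr[j\text{ split and }B_j]\le5\alpha$.*

*Proof.* Let $H_j$ be the graph induced by the $X$-nodes of all $L$ copies of column $j$. It is a random $(\Lambda\times\mathbb Z_L,\ \Lambda'\times\{0\})$-lift of $K_t$. In this proof, "fiber" and "open" refer to this lift.

If $B_j$ holds, let $p_j$ be the two non-core rulers of smallest ID in the first copy that has two. Let $O_j$ be the event that $p_j$ exists, lies in $H_j$, and is open.

*Mixed columns.* Condition on the kinds of all columns, the positions of all IDs, and the transcript. The pairs $p_j$ of mixed columns with $O_j$ are adjacent independently, each with probability at least $1/(4h)$. Since $(1-1/(4h))^{\alpha k}\le\alpha$, there are at least $\alpha k$ such columns with probability at most $3\alpha$. Hence

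$$\Pr[j\text{ mixed and }O_j]\le4\alpha.\tag{2}$$

*A sampler for $H_j$.* Let $q_1=\lceil\sqrt\gamma\,k\sqrt D\rceil$ and $r=\lfloor\gamma^{1/4}\sqrt D\rfloor$. We define a sampler $T_j$ on $H_j$ that is told the coordinates $(a,s)$ of every node. It generates the rest of the network, gives all nodes fresh random IDs, and runs our sampler. A draw at a node of $H_j$ is handled as follows.

- With probability $(t-1)/D$, it is answered by a draw in $H_j$.
- With probability $1/D$, the answer would be a special node, and $T_j$ gives up.
- Otherwise, it is answered by a random node of $Y_a$ in the same copy.

The sampler $T_j$ also gives up if a special node of column $j$ is named or belongs to $p_j$, if more than $q_1$ draws are made in the copies of column $j$, or if it needs more than $r$ draws in $H_j$. Otherwise it outputs $p_j$, if this pair exists. Until it gives up, the simulation is exact.

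We bound the probability of giving up, conditioned on $j$ being split and averaged over $j$. The limit $q_1$ is exceeded with probability at most $2q/(kq_1)$. Before that, the limit $r$ is exceeded with probability at most $q_1/(hr)$. Given the transcript and the ID sets of the copies, the untouched non-core IDs of a copy are exchangeable, and there are at least $4D-2q_1$ of them. So the events involving special nodes have total probability $O(q_1/D)=o(1)$. The sum of these bounds is $O(\gamma^{1/4})+o(1)$.

*Split versus mixed.* From now on, only the draws of $T_j$ in $H_j$ count. Call such a draw *bad* if it yields a new edge that joins two fibers already joined, or that ends in a touched node. Between fibers not yet joined, the shift is uniform over at least $2h$ values. By Lemma 7, for either kind of column a bad draw occurs with probability at most

$$\frac{10(r+1)}t+\frac{r\cdot2r}{2h(t-1)}=O(\sqrt\gamma)+o(1).\tag{3}$$

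Compare this with an ideal experiment. There, a draw at $u$ returns each known neighbor of $u$ with probability $1/(t-1)$. Otherwise it chooses $a$ uniformly and returns a uniformly random untouched node with that coordinate in the copy of $u$.

In the real experiment, a new edge that is not bad uses a fresh shift. Its first coordinate is uniform for both kinds of column, and untouched nodes with the same $(a,s)$ are exchangeable. So the probability of obtaining a given transcript without a bad draw is at most its ideal probability. Both real experiments are therefore within total variation distance (3) of the same ideal one.

Finally, by Lemma 7, $T_j$ outputs a pair that is not open with probability $o(1)$. Together these facts give

$$\Pr[j\text{ split and }B_j]\le\Pr[j\text{ mixed and }O_j]+O(\gamma^{1/4})+o(1).$$

The lemma follows from (2) for small $\gamma$. ∎

*Proof of Theorem 10.* A random column is quiet and split with probability $1/4$. It meets the padding edge with probability $1/k=o(1)$. The sampler fails with probability at most $2\alpha$. Lemmas 11, 13, and 14 now give

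$$\frac14\le2\alpha+5\alpha+5\alpha+o(1),$$

which is false. Hence $M>\alpha q/(4(1+\ln n))=\Omega(n^2/(\delta^{3/2}\log^3n))$. ∎

### 3.6 Proof of Theorem 1

A 2-ruling set is a $\beta$-ruling set for every $\beta\ge2$, so the $O(n\log^2n)$-message algorithm of [12] gives every upper bound of the form $\tilde O(n)$. For $\beta\ge3$ the other upper bounds follow from Theorem 4 with $\Delta=n$. If its condition $Q\le n/16$ fails, the claimed bound is $\tilde\Theta(n)$ anyway.

If $\delta\ge n/2$, the graph has diameter at most two. Every 4-ruling set is then a 2-ruling set, and Theorem 4 finds one with $\tilde O(\sqrt n)$ messages.

Theorems 6, 10, and 9 give the lower bounds for $\delta<n/2$, $\delta\le n/\log^2n$, and $\delta\le c_\beta n$, respectively. In each remaining case the claimed bound is $\tilde\Theta(\sqrt n)$. It follows from [10, Theorem 3], since a ruling set of the complete graph is a single node. ∎

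## 4 Conclusion

We determined how the minimum degree governs the message complexity of ruling sets of constant radius. The near-linear bound for 2-ruling sets cannot be improved beyond polylogarithmic factors until the degree forces diameter two. With constant error, radius 3 and radius 4 each give a further polynomial saving on dense enough graphs, and larger constant radii give none.

Three questions remain. Our algorithm takes $\tilde O((n/\delta)^2)$ rounds; can the same message bounds be reached in polylogarithmic time for all $\delta$? What is the exact dependence on the error and on the maximum degree for radius 3? Can the polylogarithmic gaps in Theorem 1 be closed?

## A Concentration Bounds

**Theorem 15** (Chernoff bound [5])**.** *If $X$ is a sum of independent indicator variables, then*

$$\Pr\big[X\le\mathrm E[X]/2\big]\le e^{-\mathrm E[X]/8}\qquad\text{and}\qquad\Pr\big[X\ge2\,\mathrm E[X]\big]\le e^{-\mathrm E[X]/3}.$$
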